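# Sparsity of Gamma Process Tensors by Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tillinghast and Zhe (2021) showed that a tensor with $K\ge2$ modes, sampled from a product of independent Gamma processes or a finite sum of such products, is almost surely sparse as its sampling window grows. We prove this without estimating the number of entries or the number of nodes. By symmetry, the density of the tensor is the conditional probability that the active nodes nearest the origin form an entry. That event eventually fails, so the density tends to zero.

## 1 Sparse Tensor Processes

### 1.1 Gamma Processes and Their Atoms

Fix $d\ge1$. Let $|\theta|$ be the largest coordinate of $\theta\in\mathbb R_+^d$, and let $B_\alpha=[0,\alpha]^d=\{\theta:|\theta|\le\alpha\}$. We work with completely random measures (Kingman, 1967) of the form

$$
W=\sum_i w_i\delta_{\theta_i}, \tag{1}
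$$

where the pairs $(w_i,\theta_i)$ of weights and locations form a Poisson point process (PPP) on $(0,\infty)\times\mathbb R_+^d$ with mean measure $\nu(dw)\,d\theta$. The choice $\nu(dw)=w^{-1}e^{-w}dw$ gives the Gamma process $\Gamma\mathrm P(\lambda)$ with Lebesgue base measure $\lambda$. We use two basic properties of it.

**(P1)** *Almost surely, $0<W(B_\alpha)<\infty$ for all $\alpha>0$, $W(\{0\})=0$, and $W(\mathbb R_+^d)=\infty$.*

Indeed, $W(B_\alpha)$ has a Gamma distribution and is monotone in $\alpha$. The number of atoms at the origin has mean zero, and the number of atoms of weight above $1$ is Poisson with infinite mean.

**(P2)** *For fixed $\alpha$, we can sample $W$ by first drawing the weights of the atoms in $B_\alpha$ and the whole process outside $B_\alpha$, and then giving the atoms in $B_\alpha$ independent uniform locations there.*

This is the usual construction of a PPP (Kingman, 1993, Chapter 2). Each set $[2^j,2^{j+1})\times B_\alpha$, $j\in\mathbb Z$, independently receives a Poisson number of i.i.d. points, whose law is the product of a weight distribution and the uniform distribution on $B_\alpha$.

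### 1.2 Asymptotic Sparsity

The process of Tillinghast and Zhe (2021), with $K$ modes and $R$ components, is

$$
\begin{aligned}
W_{k,r}&\sim\Gamma\mathrm P(\lambda)\quad\text{independently}\quad(1\le k\le K,\ 1\le r\le R),\\
T\mid\{W_{k,r}\}&\sim\mathrm{PPP}\Big(\sum_{r=1}^R W_{1,r}\times\cdots\times W_{K,r}\Big).
\end{aligned} \tag{2}
$$

The *nodes* of mode $k$ are the atoms of $W_{k,1},\dots,W_{k,R}$. Their locations are almost surely distinct. Thus (2) says that, for each $r$, every tuple of atoms of $W_{1,r},\dots,W_{K,r}$ receives an independent Poisson count whose mean is the product of its weights. A tuple with a positive count is an *entry*, and we write it as $x=(x_1,\dots,x_K)$ using the locations of its nodes.

As in the original proof, the tensor grows by restricting one realization to larger and larger windows. Let $E^\alpha$ be the set of entries in $B_\alpha^K$. It is finite by (P1). Let $N^\alpha$ be its size, and let $M_k^\alpha$ be the number of *active* nodes of mode $k$, meaning those that occur in some entry of $E^\alpha$. The *density* is

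$$
\rho_\alpha=\frac{N^\alpha}{\prod_{k=1}^K M_k^\alpha},
$$

with $\rho_\alpha=1$ when $E^\alpha$ is empty. An entry $x$ lies in $E^\alpha$ exactly when $\alpha\ge\max_k|x_k|$, so $\rho_\alpha$ is a right-continuous step function of $\alpha$.

**Theorem 1.1** (Tillinghast and Zhe, 2021). *Let $K\ge2$ and $d,R\ge1$. In the process (2), $\rho_\alpha\to0$ almost surely as $\alpha\to\infty$ through the reals.*

The case $R=1$ is their Lemma 3.1, and general $R$ is their Corollary 3.1.1. The condition $K\ge2$ is necessary, since $\rho_\alpha=1$ when $K=1$. The proof below also gives the following extension, in which the weights may have infinite mean.

**Corollary 1.1.1.** *Theorem 1.1 remains true when the $W_{k,r}$ are independent measures of the form (1) with nonzero Lévy measures $\nu_{k,r}$, provided that $\int\min(1,w)\,\nu_{k,r}(dw)<\infty$ for all $k,r$ and at least one $\nu_{k,r}$ has infinite total mass.*

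Earlier proofs treat the numerator and denominator of $\rho_\alpha$ separately. Following Caron and Fox (2017), Tillinghast and Zhe (2021) show, for $d=1$, that $N^\alpha=O(\alpha^K)$ and $M_k^\alpha/\alpha\to\infty$. They use the marking theorem, Campbell's theorem, the Laplace exponent, strong laws for i.i.d. sums and for Poisson processes, and superposition for $R>1$. Tillinghast et al. (2022) adapt this plan to hierarchical Gamma processes. Wang et al. (2022) bound the density with high probability using concentration inequalities. Caron et al. (2017) find both growth rates for the graph processes of Veitch and Roy (2015), under integrability and regularity assumptions. The argument here neither needs nor yields such growth rates, and it uses no law of large numbers or moment estimate.

The closest method is the use of reverse martingales for edge and subgraph counts divided by a power of the window size (Borgs et al., 2018; Janson, 2017). Viewing locations as uniform random labels is standard for these models (Caron and Fox, 2017; Borgs et al., 2019). Reading a ratio as a probability under a random ordering is a classical device, as in Lubell (1966). What is new here, to our knowledge, is identity (4) below, which lets a reverse martingale argument act on the density itself.

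The only auxiliary result is a form of Doob's maximal inequality in reversed time (Doob, 1953). We include its short proof.

**Lemma 1.2.** *Let $(\rho_\alpha)_{\alpha>0}$ be a right-continuous process and let $(C_\alpha)_{\alpha>0}$ be decreasing events. Suppose that $\rho_\alpha=\Pr(C_\alpha\mid\rho_\beta,\ \beta\ge\alpha)$ almost surely for each $\alpha$. Then for all $a,\varepsilon>0$,*

$$
\Pr\Big(\sup_{\alpha\ge a}\rho_\alpha>\varepsilon\Big)\le\frac{\Pr(C_a)}{\varepsilon}.
$$

*Proof.* Take a finite set $S\subset[a,\infty)$. For $\alpha\in S$, let $L_\alpha$ be the event that $\alpha$ is the last time in $S$ at which $\rho$ exceeds $\varepsilon$. It is determined by $(\rho_\beta)_{\beta\ge\alpha}$, so

$$
\varepsilon\Pr(L_\alpha)\le\mathbb E[\rho_\alpha\mathbf 1_{L_\alpha}]=\Pr(C_\alpha\cap L_\alpha)\le\Pr(C_a\cap L_\alpha).
$$

The $L_\alpha$ are disjoint, and summing gives $\varepsilon\Pr(\max_{\alpha\in S}\rho_\alpha>\varepsilon)\le\Pr(C_a)$. Let $S$ increase to the rationals in $[a,\infty)$ and use right-continuity. ∎

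#### 1.2.1 Proof of Theorem 1.1 and Corollary 1.1.1

Call $x\in E^\alpha$ a *corner* of $E^\alpha$ if it is nearest the origin in every mode at once:

$$
|x_k|\le|y_k|\qquad\text{for all }y\in E^\alpha\text{ and all }k.
$$

Let $C_\alpha$ be the event that $E^\alpha$ is empty or has a corner. For a nonempty matrix with rows and columns sorted by $|\cdot|$, this means that the top left cell is occupied once all empty rows and columns are deleted.

Step 1 shows that

$$
\text{the events }C_\alpha\text{ decrease, and }\Pr(C_\alpha)\to0. \tag{3}
$$

Step 2 shows that

$$
\rho_\alpha=\Pr(C_\alpha\mid\rho_\beta,\ \beta\ge\alpha)\quad\text{a.s.} \tag{4}
$$

The theorem follows, because Lemma 1.2 then gives, for every $\varepsilon>0$,

$$
\Pr\Big(\limsup_{\alpha\to\infty}\rho_\alpha>\varepsilon\Big)\le\inf_{a>0}\frac{\Pr(C_a)}{\varepsilon}=0.
$$

**Step 1.** Suppose that $a\le b$, that $E^a$ is nonempty, and that $x$ is a corner of $E^b$. Comparing $x$ with any member of $E^a$ gives $|x_k|\le a$ for all $k$. So $x$ belongs to $E^a$ and is a corner of it. Hence $C_b\subseteq C_a$.

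By (P1) and $K\ge2$, each slab $B_{1/n}\times(\mathbb R_+^d)^{K-1}$ has infinite mass under $W_{1,1}\times\cdots\times W_{K,1}$. Almost surely, each therefore contains an entry, so there are entries $y$ with $|y_1|$ arbitrarily small.

In such a realization, choose $a$ with $E^a$ nonempty. Since $E^a$ is finite and no node is at the origin, some entry $y$ has $|y_1|<|x_1|$ for all $x\in E^a$. Choose $b\ge a$ with $y\in E^b$. A corner of $E^b$ would have to lie in $E^a$, and $y$ rules out every member of $E^a$. So $C_b$ fails. The decreasing events $C_\alpha$ thus have a null intersection, which proves (3).

**Step 2.** Fix $\alpha$. The means of the Poisson counts depend only on the weights, so by (P2) we may draw the locations inside $B_\alpha$ last. Let $\mathcal G$ be the $\sigma$-field of everything drawn before them: the weights inside and outside $B_\alpha$, the locations outside $B_\alpha$, and the count of every tuple of atoms.

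For $\beta\ge\alpha$, an atom in $B_\alpha$ lies in $B_\beta$ wherever it is placed. Hence $\mathcal G$ determines which tuples of atoms make up $E^\beta$. In particular, it determines $\rho_\beta$ for all $\beta\ge\alpha$, and it determines which atoms are active in $E^\alpha$.

Condition on $\mathcal G$, and suppose that $E^\alpha$ is nonempty. The distances $|\theta|$ of the active nodes from the origin are i.i.d. with a continuous law. So the nearest active node of mode $k$ is uniform among the $M_k^\alpha$ candidates, independently over $k$. A corner exists exactly when these $K$ nearest nodes form an entry. Of the $\prod_kM_k^\alpha$ equally likely tuples, $N^\alpha$ are entries. Therefore

$$
\Pr(C_\alpha\mid\mathcal G)=\rho_\alpha.
$$

When $E^\alpha$ is empty, both sides equal $1$. Since $(\rho_\beta)_{\beta\ge\alpha}$ is $\mathcal G$-measurable, the tower property gives (4). This proves Theorem 1.1. ∎

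**Proof of Corollary 1.1.1.** Renumber the modes and components so that $\nu_{1,1}$ has infinite mass. Property (P2) holds as before, and there is still no atom at the origin. The integrability assumption is the standard condition for (1) to be almost surely finite on bounded sets (Kingman, 1993). Each $W_{k,r}$ has infinite total mass, since $\nu_{k,r}((c,\infty))>0$ for some $c>0$, and so infinitely many atoms have weight above $c$. The remaining part of (P1), positivity on every $B_\alpha$, was used only for $W_{1,1}$, which has infinitely many atoms in every $B_\alpha$. Both steps therefore apply unchanged. ∎

## References

Borgs, C., Chayes, J. T., Cohn, H., and Holden, N. (2018). Sparse exchangeable graphs and their limits via graphon processes. *Journal of Machine Learning Research*, 18. arXiv:1601.07134.

Borgs, C., Chayes, J. T., Cohn, H., and Veitch, V. (2019). Sampling perspectives on sparse exchangeable graphs. *Annals of Probability*, 47. arXiv:1708.03237.

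Caron, F. and Fox, E. B. (2017). Sparse graphs using exchangeable random measures. *Journal of the Royal Statistical Society B*, 79. arXiv:1401.1137.

Caron, F., Panero, F., and Rousseau, J. (2017). On sparsity, power-law and clustering properties of graphex processes. arXiv:1708.03120 (first version by Caron and Rousseau).

Doob, J. L. (1953). *Stochastic Processes*. Wiley.

Janson, S. (2017). Discussion of "Sparse graphs using exchangeable random measures". *Journal of the Royal Statistical Society B*, 79.

Kingman, J. F. C. (1967). Completely random measures. *Pacific Journal of Mathematics*, 21, 59–78.

Kingman, J. F. C. (1993). *Poisson Processes*. Oxford University Press.

Lubell, D. (1966). A short proof of Sperner's lemma. *Journal of Combinatorial Theory*, 1, 299.

Tillinghast, C., Wang, Z., and Zhe, S. (2022). Nonparametric sparse tensor factorization with hierarchical Gamma processes. *ICML*, PMLR 162, 21432–21448.

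Tillinghast, C. and Zhe, S. (2021). Nonparametric decomposition of sparse tensors. *ICML*, PMLR 139, 10301–10311, and supplementary material.

Veitch, V. and Roy, D. M. (2015). The class of random graphs arising from exchangeable random measures. arXiv:1512.03099.

Wang, Z., Xu, Y., Tillinghast, C., Li, S., Narayan, A., and Zhe, S. (2022). Nonparametric embeddings of sparse high-order interaction events. *ICML*. arXiv:2207.03639.
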